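# Neural Belief Propagation Decoders Overfit at the Decoding Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural belief propagation (NBP) decoders attach trainable weights to the messages of belief propagation (BP). Published bounds on their generalization gap see the channel only through the size of the decoder input, yet measured gaps rise and then fall as the noise grows. In this paper, we relate this peak to the decoding threshold. On the Gaussian channel with signal-to-noise ratio (SNR) $\gamma$, fitting one weight per bit to $m$ frames is worth about $1/((1+3\gamma)m)$ or more in extra SNR on those frames. For regular codes, the BP waterfall after $T$ iterations has a drop of constant height and width $O(T^{-2-\eta})$, for some $\eta>0$. Hence, on locally tree-like graphs near the BP threshold, $o(T^{2+\eta})$ frames can be fitted with vanishing bit error rate, although no choice of weights has a small true bit error rate. Conversely, on every bounded-degree graph, $m\gg T^2$ frames keep the training curve from passing the maximum a posteriori (MAP) curve.

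## 1 Introduction

An NBP decoder unrolls $T$ iterations of BP into a network and learns a weight for each message [2], [3]. The weights are fitted to $m$ noisy codewords, or frames, so the bit error rate (BER) on these frames can be lower than the true BER. Adiga, Xiao, Tandon, Vasić and Bose [1] bounded this generalization gap by $\tilde O(\sqrt{nd_v^2T^2/m})$ for min-sum check nodes, blocklength $n$ and variable degree $d_v$. Zhang et al. [4] carried the method over to transformer decoders. Weinberger [5] gave upper and lower bounds for learned minimum-distance decoders.

One experiment in [1] is not explained by these bounds. For two $(3,5)$-regular codes, the measured gap grows with the noise standard deviation $\beta$ up to $\beta\approx1$ and shrinks afterwards. In [1] and [4], the noise enters only through a tail bound on the decoder input, which is unrelated to whether the code can be decoded. However, $\beta\approx1.0$ is the BP threshold of the $(3,5)$ ensemble [6]. We therefore ask: *Is the decoding threshold of a code also a critical point for generalization? How many frames does training need there, compared with other noise levels?* We know of no earlier result connecting the generalization gap with a decoding threshold.

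Upper bounds alone cannot answer this question, so we compare the smallest true risk with the smallest training risk. For a fixed regular model, a difference of order $1/m$ is classical [7]. The issue here is its dependence on $T$ and on the SNR.

We borrow several ideas. Roozbehani and Polyanskiy [8] used the less-noisy order of Körner and Marton to analyze BP. The use of analyticity to exclude arcs of fixed points comes from monotone dynamical systems [9]. Our converse combines per-sample mutual information [10] with perturbation by weak side information [11].

**Main Contributions:**

1. *Overfitting as an SNR gain*: We give explicit weights under which each training frame sees a better channel, and we identify that channel exactly.
2. *A lower bound at the BP threshold*: Near the threshold, every rule that minimizes the training loss has a constant BER gap unless $m=\Omega(T^{2+\eta})$. This holds for all degrees $3\le d_v<d_c$, with no Gaussian approximation of the messages.
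3. *An upper bound away from the threshold*: With $m\gg T^2$ frames, the training loss cannot fall appreciably below the MAP loss at a slightly higher SNR. For random regular codes with large degrees and even $d_c$, this places the peak between the MAP and BP thresholds.

## 2 Preliminaries and Problem Statement

Consider a code of rate $\kappa$ whose Tanner graph is $(d_v,d_c)$-regular, with $3\le d_v<d_c$. A uniformly random codeword $\mathbf x\in\{\pm1\}^n$ is received as $\mathbf y=\mathbf x+\mathbf z$, where $\mathbf z$ has i.i.d. $N(0,\beta^2)$ entries. The SNR is $\gamma=1/\beta^2$, and the log-likelihood ratios (LLRs) are $\boldsymbol\lambda=2\gamma\mathbf y$.

Starting from $\mathbf p_0=0$, the decoder computes, for each edge $e$ at bit $l$,

$$\mathbf v_t[e]=W_1^{(t)}[e]\,\boldsymbol\lambda[l]+\sum_{e'\ni l,\ e'\ne e}W_2^{(t)}[e,e']\,\mathbf p_{t-1}[e'],$$

$$\mathbf p_t[e]=2\tanh^{-1}\prod_{e'}\tanh\frac{\mathbf v_t[e']}2.\tag{1}$$

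The product runs over the other edges at the check node of $e$. The output is

$$f(\boldsymbol\lambda)[l]=W_4[l]\,\boldsymbol\lambda[l]+\sum_{e\ni l}W_3[e]\,\mathbf p_T[e].$$

Fix $w>1$. The class $\mathcal F_T$ consists of the decoders with all weights in $[-w,w]$. A decoder is *recurrent* [3] if its weights do not depend on $t$.

The BER loss is the fraction of bits with $\mathbf x[l]f(\boldsymbol\lambda)[l]\le0$. The cross-entropy (CE) loss, used for training in [1], is the average of $\log_2(1+e^{-\mathbf x[l]f(\boldsymbol\lambda)[l]})$ over $l$. It is at least the BER loss. We write $\mathcal R$ for the true risk and $\hat{\mathcal R}$ for the average over $m\ge2$ i.i.d. frames $(\mathbf x_i,\mathbf y_i)$. Multiplying $\boldsymbol\lambda$ by a codeword multiplies each message by the corresponding bit, so training on one fixed codeword is equivalent.

Let $\zeta$ be the fraction of bits whose depth-$2T$ neighborhood is not a regular tree. It is zero if the girth exceeds $4T$, and it tends to zero for random regular graphs as $n\to\infty$. Positive constants $c,C$ depend only on $d_v,d_c,w$ and an upper bound on $\gamma$. They may change from line to line.

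| Symbol | Meaning |
|---|---|
| $H_T(\gamma)$, $P_T(\gamma)$ | CE and BER of $T$ BP iterations on the regular tree |
| $H_\infty(\gamma)$ | $\lim_T H_T(\gamma)$ |
| $\gamma_{\rm BP}$ | BP threshold, $\inf\{\gamma:H_\infty(\gamma)=0\}\in(0,\infty)$ |
| $H_{\rm MAP}(\gamma)$ | $\frac1n\sum_l H(\mathbf x[l]\mid\mathbf y)$ for the given code |
| $\mathrm{Cap}(\gamma)$ | capacity of the binary-input Gaussian channel |
| $Z$, $Q$ | a standard Gaussian variable and its tail function |

**Problem Statement.** We study the dependence on $\gamma$, $T$ and $m$ of the *optimism*

$$\Delta(\gamma)=\min_{f\in\mathcal F_T}\mathcal R_{\rm CE}(f)-\mathbb E\min_{f\in\mathcal F_T}\hat{\mathcal R}_{\rm CE}(f)\ \ge 0.$$

For any training rule, the expected CE gap plus the expected optimization error is at least $\Delta$. The true risk minimizer attains equality. Thus $\Delta$ is the part of the gap that no good optimizer can avoid.

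## 3 Main Results

Our lower bounds use one weight per bit,

$$a[l]=\frac1{m-1}\sum_{i=1}^m\mathbf x_i[l]\,\mathbf y_i[l].$$

These weights are typically $1+O(m^{-1/2})$. Using $a[l]$ for $W_1^{(t)}$ and $W_4$ at bit $l$, and $1$ elsewhere, runs plain BP on the inputs $a[l]\boldsymbol\lambda[l]$.

**Proposition 1.** *Fix a training frame $i$. The map $\mathbf x_i\mapsto(a[l],\mathbf y_i[l])_{l\le n}$ is a memoryless Gaussian fading channel with gain known to the receiver and SNR distributed as*

$$\Gamma=\frac{(\sqrt{m\gamma}+Z)^2}{m-1}.$$

*Its exact LLR at bit $l$ is $a[l]\boldsymbol\lambda_i[l]$.*

We next compare this channel with one that has no fading.

**Definition 1** (Training SNR). Let $q(\gamma)=Q(\sqrt{\gamma+1/3})$. The training SNR $\hat\gamma$ is defined by $q(\hat\gamma)=\mathbb E\,q(\Gamma)$.

**Theorem 1.** *We have $\hat\gamma>\gamma$ and, locally uniformly in $\gamma>0$,*

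$$\hat\gamma=\gamma+\frac1{(1+3\gamma)m}+O(m^{-3/2}).\tag{2}$$

*Every $f\in\mathcal F_T$ satisfies $\mathcal R_{\rm CE}(f)\ge(1-\zeta)H_T(\gamma)$ and $\mathcal R_{\rm BER}(f)\ge(1-\zeta)P_T(\gamma)$. On the other hand, even among recurrent decoders,*

$$\mathbb E\min_f\hat{\mathcal R}_{\rm CE}(f)\le H_T(\hat\gamma)+\zeta+(d_vd_c)^T\Pr(|a[1]|>w).\tag{3}$$

The proofs are in Appendix B. Up to the error terms, $\Delta$ is at least $H_T(\gamma)-H_T(\hat\gamma)$, the drop of the waterfall over an interval of length $\Theta(1/m)$. Our main result estimates this drop at the threshold.

**Theorem 2.** *There are $\eta\in(0,1]$, $p_0>0$ and SNRs $\gamma_T$, depending only on the degrees, with the following property. If $T\ge C$, then*

$$0<\gamma_T-\gamma_{\rm BP}\le CT^{-1-\eta}.$$

*If also $m\ge CT$ and $\gamma_T-c/m\le\gamma\le\gamma_T$, then every $f\in\mathcal F_T$ has $\mathcal R_{\rm BER}(f)\ge(1-\zeta)p_0$, while, even among recurrent decoders,*

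$$\mathbb E\min_f\hat{\mathcal R}_{\rm CE}(f)\le\zeta+C\exp\left(-c\min\left\{T,\frac{T^{2+\eta}}m\right\}\right).$$

In particular, suppose that $\zeta\to0$ and $CT\le m=o(T^{2+\eta})$. Then at SNR $\gamma_T$, *every* minimizer of the training CE or of the training BER has an expected BER gap of at least $p_0-o(1)$.

**Proof-sketch of Theorem 2:** Just above the threshold, density evolution spends most of its time near a fixed point of the threshold recursion. We prove that there are finitely many such points, each a tangency of some finite order $k\ge2$. It follows that $\Omega(T)$ consecutive iterations each move by only $O(T^{-1-\eta})$, where $\eta$ is the smallest value of $1/(k-1)$. An SNR gain of $\delta$ adds progress of order $\delta$ in each of them. Hence $\delta=CjT^{-2-\eta}$ is worth $j$ extra iterations, which finish the decoding. The full proof is in Appendices C and D.

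We now limit what overfitting can achieve.

**Theorem 3.** *Let $\iota=T(T+\log m)$, or $\iota=T+\log m$ if only recurrent decoders are allowed. Take any Tanner graph with variable degrees at most $d_v$ and check degree $d_c$, and use either (1) or min-sum check nodes. Then, for every $\delta>0$,*

$$\mathbb E\min_f\hat{\mathcal R}_{\rm CE}(f)\ge H_{\rm MAP}(\gamma+\delta)-C\left(\frac{\iota}{m\delta}\right)^{1/4},\tag{4}$$

$$\mathbb E\min_f\hat{\mathcal R}_{\rm CE}(f)\ge\kappa-\mathrm{Cap}(\gamma)-\frac{C\iota}m.\tag{5}$$

The proof is in Appendix E. By (5), at a fixed SNR below the Shannon limit, only $O(T^2)$ frames can be fitted with vanishing CE. Near the threshold, Theorem 2 fits polynomially more. A dataset size between the two orders produces a peak.

**Corollary 1.** *Take regular graphs with $\zeta\to0$ for each $T$, and let $T^2\ll m\ll T^{2+\eta}$. Let $n\to\infty$ and then $T\to\infty$.*

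1. *For every $\gamma>\gamma_{\rm BP}$, $\Delta(\gamma)\to0$.*
2. *Along $\gamma_T\to\gamma_{\rm BP}$, $\liminf\Delta(\gamma_T)\ge p_0$.*
3. *Suppose that $H_{\rm MAP}(\gamma)\to H_\infty(\gamma)$ for almost every $\gamma<\gamma_0$. Then $\Delta(\gamma)\to0$ for all but countably many $\gamma<\gamma_0$.*

*For recurrent decoders and $T\ll m\ll T^{1+\eta}$, the same holds with $\gamma_T$ replaced by $\gamma_{\rm BP}$ itself. For random graphs, all quantities are averaged over the graph.*

**Remark 1 (Optimality of BP at Low SNR).** Consider random regular codes with even $d_c$ and, for a given design rate, large enough degrees. Giurgiu, Macris and Urbanke [12, Theorem 5 and Proposition 6] prove that the limiting BP and MAP GEXIT curves agree at almost every SNR below the MAP threshold. On the Gaussian channel, these curves are proportional to the mean square errors. After multiplication by the received sign, the BP estimate on a tree neighborhood is a conditional expectation of the MAP estimate. Equal mean square errors therefore give equal cross-entropies. For these ensembles, part 3 applies with $\gamma_0$ equal to the MAP threshold.

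**Remark 2 (A Training Rule Whose BER Gap Peaks).** Let $f_0$ be plain BP, with zero output at the bits counted by $\zeta$. Fix $0<\tau<p_0$. Return the empirical CE minimizer if it improves on $f_0$ by more than $\tau$, and return $f_0$ otherwise. By Markov's inequality, this rule leaves $f_0$ with probability at most $(\Delta+2\zeta)/\tau$. Its expected BER gap thus tends to zero in parts 1 and 3. In part 2, the gap is at least $p_0-\tau-o(1)$.

**Remark 3 (Training Beyond the Shannon Limit).** The channel comparison behind (3) does not use regularity. Spatially coupled ensembles achieve every rate below $\mathrm{Cap}(\hat\gamma)$ under BP [13]. So for every $m$ there are codes of rate above $\mathrm{Cap}(\gamma)$ on which the unclipped weights $a[l]$ give an arbitrarily small training BER.

## 4 Relation to Experimental Results

We report no new simulations. The experiment in [1] uses short codes and $T=3$, and our asymptotic results do not derive its curve. They give a mechanism that produces a peak near the observed location, and they predict that the peak moves with the degrees. For example, it should lie near $\beta=0.88$ for $(3,6)$-regular codes [6].

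## 5 Conclusions

Overfitting shifts the training waterfall toward lower SNR. At the BP threshold, the waterfall is steep enough to turn a shift of order $1/m$ into a constant gap for superquadratically many frames. Three questions remain open: a) the behavior of $\Delta$ strictly between the MAP and BP thresholds; b) the value of $\eta$, which is $1$ if all threshold fixed points are quadratic tangencies; c) an analogue of Theorem 2 for min-sum check nodes, since our proof uses rule (1).

## References

[1] S. Adiga, X. Xiao, R. Tandon, B. Vasić and T. Bose, "Generalization bounds for neural belief propagation decoders," arXiv:2305.10540.

[2] E. Nachmani, Y. Be'ery and D. Burshtein, "Learning to decode linear codes using deep learning," *Allerton*, 2016.

[3] E. Nachmani et al., "Deep learning methods for improved decoding of linear codes," *IEEE J. Sel. Topics Signal Process.*, 2018.

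[4] Q. Zhang, B. Chen, Y. Jiang and S.-T. Xia, "Generalization bounds for transformer channel decoders," arXiv:2601.06969.

[5] N. Weinberger, "Generalization bounds and algorithms for learning to communicate over additive noise channels," arXiv:2111.08253.

[6] T. Richardson and R. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, 2001.

[7] H. Akaike, "A new look at the statistical model identification," *IEEE Trans. Autom. Control*, 1974.

[8] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263.

[9] J.-F. Jiang and S.-X. Yu, "Stable cycles for attractors of strongly monotone discrete-time dynamical systems," *J. Math. Anal. Appl.*, 1996.

[10] Y. Bu, S. Zou and V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

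[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[12] A. Giurgiu, N. Macris and R. Urbanke, "Spatial coupling as a proof technique and three applications," arXiv:1301.5676.

[13] S. Kudekar, T. Richardson and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, 2013.

[14] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

[15] E. Moore and C. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, 1956.

[16] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[17] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

## Appendix A: Channels and Density Evolution

We identify a binary symmetric-output *channel* with the law $\mu$ of its half-LLR $h$ under a uniform input. This is an even probability measure on $[-\infty,\infty]$. Put $\theta=\tanh h$ and $\tilde\mu=\operatorname{sech}(h)\,\mu$.

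The variable-node operation is given by $\widetilde{\mu\circledast\nu}=\tilde\mu*\tilde\nu$. The check-node operation $\mu\boxtimes\nu$ multiplies independent values of $\theta$. The Gaussian channel $\omega_\gamma$ has $\tilde\omega_\gamma=e^{-\gamma/2}N(0,\gamma)$. Density evolution is

$$\mu_0=\delta_0,\qquad \mu_{t+1}=F_\gamma\mu_t,\qquad F_\gamma\mu=\omega_\gamma\circledast\big(\mu^{\boxtimes(d_c-1)}\big)^{\circledast(d_v-1)}.$$

The numbers $H_T$ and $P_T$ are the entropy and error probability of $\mu_{T+1}\circledast\mu_T^{\boxtimes(d_c-1)}$.

We use the following standard facts [14, Chapter 4].

- Channels form a weakly compact set on which both operations are continuous.
- Degradation, written $\mu\preceq\nu$ when $\nu$ is better, is the convex order on $\theta$. It is closed and preserved by both operations. Monotone sequences converge, and $\mu_t\preceq\mu_{t+1}$.
- The Bhattacharyya parameter $B(\mu)=\tilde\mu(\mathbb R)$ is continuous, decreasing in $\preceq$ and multiplicative under $\circledast$. Also, $B(\mu)\le B(\mu\boxtimes\nu)\le B(\mu)+B(\nu)$.
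- The entropy is at most $B$, and the error probability is at least $B^2/4$.

With $b=\frac12(d_c-1)^{-2}$, these give

$$B(F_\gamma\mu)\ge e^{-\gamma/2}B(\mu)^{d_v-1},\qquad B(\mu)\le b\ \Rightarrow\ B(F_\gamma\mu)\le B(\mu)/2.\tag{6}$$

For $0\le r<1$, define

$$\Psi_\mu(r)=\int\frac{\theta^2}{1-r\theta^2}\,d\mu.$$

Write $\mu\sqsubseteq\nu$ if $\Psi_\mu\le\Psi_\nu$. This is the less-noisy order, and it is implied by $\preceq$. Averaging over the sign of $h$ gives

$$(\operatorname{sech}*\tilde\mu)(g)=\int\frac{\cosh g\ d\mu}{\cosh^2g+\sinh^2h}=\operatorname{sech}g-\operatorname{sech}^3g\ \Psi_\mu(\tanh^2g).\tag{7}$$

Let $u$ be a multiple of a difference of two channels. The definition of $\boxtimes$ and (7) yield

$$\Psi_{u\boxtimes\nu}(r)=\int\theta^2\,\Psi_u(r\theta^2)\,d\nu,\tag{8}$$

$$\Psi_{u\circledast\nu}(\tanh^2g)=\int\frac{\cosh^3g}{\cosh^3(g+h)}\,\Psi_u(\tanh^2(g+h))\,\tilde\nu(dh).\tag{9}$$

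So both operations preserve $\sqsubseteq$. Expanding in powers of $\theta$ shows that the entropy of $\mu$ is $1-\frac1{\ln2}\int_0^1(1-s)\Psi_\mu(s^2)\,ds$. It is therefore decreasing in $\sqsubseteq$.

## Appendix B: Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The variables $u_i=\mathbf x_i[l]\mathbf y_i[l]$ are i.i.d. $N(1,1/\gamma)$. They are independent of the codewords and across $l$. Given their mean $\bar u$, the variable $u_i$ is Gaussian with mean $\bar u$ and variance $(m-1)/(m\gamma)$. Thus $\mathbf y_i[l]$ is $\bar u\,\mathbf x_i[l]$ plus independent Gaussian noise of this variance. The LLR is $2m\gamma\bar u\,\mathbf y_i[l]/(m-1)=a[l]\boldsymbol\lambda_i[l]$. The SNR is $m\gamma\bar u^2/(m-1)$, which has the law of $\Gamma$. ∎

**Lemma 1.** *For each $g$, $\Phi(\gamma)=(\operatorname{sech}*\tilde\omega_\gamma)(g)$ is a concave function of $q(\gamma)$.*

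*Proof.* Since $\operatorname{sech}''-\operatorname{sech}=-2\operatorname{sech}^3$, the heat equation gives $\Phi'=-e^{-\gamma/2}J$, where $J(\gamma)=\mathbb E\operatorname{sech}^3(g+\sqrt\gamma Z)$. Also, $q'$ is a negative multiple of $e^{-\gamma/2}/\sqrt{1+3\gamma}$. It therefore suffices to show that $\sqrt{1+3\gamma}\,J$ is nondecreasing.

Let $\langle\cdot\rangle$ denote expectation under the density proportional to $e^{-V}$, where $V(z)=z^2/2+3\ln\cosh(g+\sqrt\gamma z)$. Differentiating the $N(0,\gamma)$ density gives $J'/J=(\langle z^2\rangle-1)/(2\gamma)$. Integration by parts gives $\langle zV'\rangle=1$ and $\langle V'^2\rangle=\langle V''\rangle\le1+3\gamma$. By Cauchy–Schwarz, $\langle z^2\rangle\ge1/(1+3\gamma)$. Hence $J'/J\ge-3/(2(1+3\gamma))$, as required. ∎

*Proof of Theorem 1.* We have

$$\mathbb E\,Q(\sqrt\Gamma)<\mathbb E\,Q\left(\frac{\sqrt{m\gamma}+Z}{\sqrt{m-1}}\right)=Q(\sqrt\gamma).$$

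As a function of $Q(\sqrt\gamma)$, $q$ has derivative $e^{-1/6}\sqrt{3\gamma/(1+3\gamma)}$, so it is increasing and concave. Jensen's inequality gives $\hat\gamma>\gamma$.

Next, $\Gamma-\gamma$ has mean $(1+\gamma)/(m-1)$, second moment $4\gamma/m+O(m^{-2})$ and third absolute moment $O(m^{-3/2})$. The derivative $q'''$ is bounded, and $q''/q'=-\frac12-\frac3{2(1+3\gamma)}$. Taylor's theorem gives (2).

Suppose that the neighborhood of bit $l$ is a regular tree. The output at $l$ commutes with sign changes by every word satisfying the checks of that tree. Its risk is therefore the risk under a uniformly random such word. BP computes the exact posterior in that model, which proves the bounds on the true risks.

By Lemma 1, Jensen's inequality and (7), $\omega_{\hat\gamma}\sqsubseteq\mathbb E\,\omega_\Gamma$. By Proposition 1, the weights $a$ perform BP for the channel $\mathbb E\,\omega_\Gamma$ on each training frame. Appendix A then bounds the expected CE at $l$ by $H_T(\hat\gamma)$.

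Finally, replace each $a[l]$ outside $[-w,w]$ by zero. Set the output weights to zero at every bit whose neighborhood contains such a weight or is not a regular tree. These bits have loss $1$, and the other outputs are unchanged. A neighborhood contains at most $(d_vd_c)^T$ bits, so (3) follows. ∎

## Appendix C: Fixed Points at the Threshold

In this appendix, $\gamma=\gamma_{\rm BP}+\epsilon$ with $0\le\epsilon\le1$, and $F_*=F_{\gamma_{\rm BP}}$. Let $\mathcal K$ be the set of channels fixed by $F_*$, other than the perfect channel. At $\gamma_{\rm BP}$ we have $B(\mu_t)>b$ for all $t$. Otherwise, (6) and continuity would make decoding succeed at a smaller SNR. So $\mathcal K$ is nonempty.

Let $\mathcal M$ be the Banach space of even signed measures on $\mathbb R$ with norm $\|u\|=\int\cosh^2h\,d|u|$. Both operations extend to bounded bilinear maps on $\mathcal M$ that multiply total masses. Thus $F_\gamma$ is a polynomial map, Lipschitz in $\gamma$ on bounded sets. For $u\in\mathcal M$, the function $\Psi_u$ extends continuously to $[0,1]$, with $|\Psi_u|\le\|u\|$ and $\Psi_u(1)=\int\sinh^2h\,du$.

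**Lemma 2.** *There are an integer $t_0$ and a compact set of channels $\mathcal X\subset\mathcal M$, containing $\mathcal K$, such that $B(\mu_T)\ge b$ implies $\mu_t\in\mathcal X$ for $1\le t\le T-t_0$. Moreover, $\int\cosh^3h\,d\mu$ is bounded on $\mathcal X$.*

*Proof.* **No mass at infinity.** Suppose that a fixed point of $F_\gamma$ has mass $\alpha\in(0,1)$ at $\pm\infty$. Then $\alpha=\varphi(\alpha)$, where $\varphi(\alpha)=1-(1-\alpha^{d_c-1})^{d_v-1}$. The Moore–Shannon inequality [15] for this series-parallel reliability function states that $\alpha(1-\alpha)\varphi'>\varphi(1-\varphi)$. So $\varphi'(\alpha)>1$.

The normalized finite part $\nu$ of the fixed point satisfies, for some channel $\nu'$,

$$\nu=\omega_\gamma\circledast(\pi\nu+(1-\pi)\nu')^{\circledast(d_v-1)},\qquad \pi=\frac{(d_c-1)\alpha^{d_c-2}(1-\alpha)}{1-\alpha^{d_c-1}}.$$

Repeated substitution generates a branching process with mean offspring $(d_v-1)\pi=\varphi'(\alpha)>1$. For every $t$, this writes $\nu$ as a mixture whose components contain the factor $\omega_{t\gamma}$ with at least the survival probability. Letting $t\to\infty$ shows that $\nu$ has mass at infinity, a contradiction.

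**Tightness.** Put $\alpha_0=(2d_v)^{-4}$. The sets

$$\{(\mu,\gamma):\ \mu\preceq F_\gamma\mu,\ B(F_\gamma^j\mu)\ge b,\ \mu(|h|\ge j)\ge\alpha_0\}$$

are weakly compact and decrease with $j$. From a point in their intersection, the iterates would increase to an imperfect fixed point with mass at least $\alpha_0$ at infinity. Hence the set is empty for some $j=t_0$.

**Tails.** Let $p(L)=\max_{t\le T-t_0}\mu_t(|h|\ge L)$, so that $p(t_0)<\alpha_0$. A check output is no larger in magnitude than any of its $d_c-1\ge d_v$ inputs. With $K=d_v-\frac12$, we get

$$p(KL)\le Ce^{-cL^2}+d_v\,p(L)^{d_v}.$$

Put $K'=d_v-\frac14$. Then $K<K'<K^2$, and $d_vp^{d_v}\le\frac12p^{K'}$ for $p\le\alpha_0$. For a large constant $L_0$, induction gives $p(K^iL_0)\le\alpha_0^{(K')^i}$. Each exponential moment of $\mu_t$ is therefore uniformly bounded. The same argument applies to a constant sequence in $\mathcal K$.

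All these channels have the form $\omega_\gamma\circledast u$ with $\int\cosh^3h\,d|u|\le C$. Measures of this form have bounded $\cosh^3$ moments, and their densities are locally bounded and equicontinuous. They form a relatively compact subset of $\mathcal M$. ∎

**Lemma 3.** *Let $\mu\in\mathcal M$ be a channel.*

*(a) If $B(\mu)\ge b$ and $0\le\delta\le1$, then $\Psi_{F_{\gamma+\delta}\mu}-\Psi_{F_\gamma\mu}\ge c\delta$.*

*(b) The function $\Psi_{\mu-F_*\mu}$ is not strictly positive on all of $[0,1]$.*

*(c) For $1\le t_1<t_2$, we have $\sum_{t=t_1}^{t_2-1}\|\mu_{t+1}-\mu_t\|\le C\|\mu_{t_2}-\mu_{t_1}\|$.*

*Proof.* (a) Let $\nu=F_\gamma\mu$. By (7) and the heat equation,

$$\partial_\gamma\Psi_\nu(\tanh^2g)=\int\frac{\cosh^3g}{\cosh^3(g+h)}\,\tilde\nu(dh)\ge\frac18\int\operatorname{sech}^4h\,d\nu\ge\frac{B(\nu)^4}8.$$

Now use (6).

(b) Otherwise, by continuity, $F_\gamma\mu\sqsubseteq\mu$ for some $\gamma>\gamma_{\rm BP}$. Induction gives $\mu_t\sqsubseteq\mu$, so $\int\theta^2d\mu_t\le\Psi_\mu(0)<1$ for all $t$. This contradicts the definition of $\gamma_{\rm BP}$.

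(c) Write $\mu_t=\omega_\gamma\circledast\nu$ and $\mu_{t+1}=\omega_\gamma\circledast\nu'$, with $\nu\preceq\nu'$. For even $\phi$ with $|\phi|\le\cosh^2$, put $S=(\phi\cosh)*\tilde\omega_\gamma$ and $G_\phi(\tanh h)=S(h)/\cosh h$. Then

$$\int\phi\,d(\mu_{t+1}-\mu_t)=\int G_\phi(\theta)\,d(\nu'-\nu),\qquad G_\phi''(\theta)=\cosh^3h\,(S''-S).$$

Differentiating the Gaussian factor gives $|S''-S|\le C\cosh3h$. For $\phi=\sinh^2$, we have $S''-S=2e^{4\gamma}\cosh3h$. So $CG_{\sinh^2}-G_\phi$ is convex. Using the convex order and taking the supremum over $\phi$,

$$\|\mu_{t+1}-\mu_t\|\le C\big(\Psi_{\mu_{t+1}}(1)-\Psi_{\mu_t}(1)\big).$$

Summing over $t$ proves (c). ∎

**Lemma 4.** *The set $\mathcal K$ is finite. Each $\mu_*\in\mathcal K$ has an order $k\ge2$, a number $\varrho<1$ and a ball around it in $\mathcal M$ such that the following hold for channels in the ball.*

*(a) $\|F_*\mu-\mu\|\ge c\|\mu-\mu_*\|^k$.*

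*(b) If $\mu_t,\dots,\mu_{t+i}$ are all within distance $d$ of $\mu_*$, then $\|\mu_{t+i+1}-\mu_{t+i}\|\le C(d^k+\epsilon+\varrho^i)$.*

*Proof.* **Linearization.** Let $\mathcal M_0\subset\mathcal M$ be the subspace of mass zero, and let $\mathcal C=\{u\in\mathcal M_0:\Psi_u\ge0\}$. This closed cone contains no line, since $\Psi_u$ determines the moments of $\theta$. Its interior is $\{\min\Psi_u>0\}$, which contains $\omega_1-\delta_0$. The derivative of $F_*$ at $\mu_*$ acts on $\mathcal M_0$ by

$$Au=(d_v-1)(d_c-1)\ \nu_1\circledast(u\boxtimes\nu_2),$$

where $\nu_1=\omega_{\gamma_{\rm BP}}\circledast(\mu_*^{\boxtimes(d_c-1)})^{\circledast(d_v-2)}$ and $\nu_2=\mu_*^{\boxtimes(d_c-2)}$.

We have $\int\cosh^3h\,d|u\boxtimes\nu_2|\le\|u\|\int\cosh^3h\,d\mu_*$. So $A$ is compact, by the last step of Lemma 2.

If $u\in\mathcal C\setminus\{0\}$, then $\Psi_u$ is analytic on $[0,1)$ and has only countably many zeros. Since $\nu_2$ has no atoms, (8) gives $\Psi_{u\boxtimes\nu_2}>0$ on $(0,1]$. Then (9) gives $\Psi_{Au}>0$ on $[0,1)$, and Fatou's lemma gives positivity at $1$. Thus $A$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$.

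For such a compact operator, the Krein–Rutman theorem [16, Theorem 19.3] states that the spectral radius $\rho$ is a positive, algebraically simple eigenvalue, with an eigenvector $u_*$ in the interior of $\mathcal C$. The rest of the spectrum has smaller modulus.

**The spectral radius is one.** The measure $u_*=Au_*/\rho$ has a density. It can therefore be approximated in $\mathcal M_0$ by measures $u$ with bounded, compactly supported densities. Since $\mu_*$ has a positive continuous density, $\mu_*\pm\tau u$ are channels for small $\tau>0$.

If $\rho\ne1$, choose such a $u$ close to $u_*$ or $-u_*$, so that $u-Au$ is interior to $\mathcal C$. For $\mu=\mu_*+\tau u$, we get $\mu-F_*\mu=\tau(u-Au)+O(\tau^2)$. This contradicts Lemma 3(b). Hence $\rho=1$.

**Reduction to one dimension.** Let $\Lambda$ be the left eigenfunctional with $\Lambda u_*=1$. On $\ker\Lambda$, the operator $A$ is a strict contraction in an equivalent norm. The analytic implicit function theorem gives an analytic curve $\xi(s)=\mu_*+su_*+O(s^2)$ in $\mu_*+\mathcal M_0$ and an analytic function $\psi(s)=O(s^2)$ with

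$$\Lambda(\xi(s)-\mu_*)=s,\qquad F_*\xi(s)-\xi(s)=\psi(s)u_*.$$

Write a nearby measure of mass one as $\mu=\xi(s)+z$, with $\Lambda z=0$. Then $d=\|\mu-\mu_*\|$ is comparable to $|s|+\|z\|$, and

$$F_\gamma\mu-\mu=\psi(s)u_*+(A-I)z+O(\epsilon+d\|z\|).\tag{10}$$

In a small ball, the coordinates $(s',z')$ of $F_\gamma\mu$ therefore satisfy

$$s'=s+\psi(s)+O(\epsilon+d\|z\|),\qquad \|z'\|\le\varrho\|z\|+C(|\psi(s)|+\epsilon),\tag{11}$$

in the equivalent norm, for some $\varrho<1$. From (10) we also get

$$\|F_*\mu-\mu\|\ge c(|\psi(s)|+\|z\|).\tag{12}$$

**No arc of fixed points.** By (12), $\psi\equiv0$ exactly when $\mu_*$ is not isolated among the fixed points of mass one in $\mathcal M$. Such points form a compact subset of $\mathcal K$. Suppose that it is nonempty, and let $\mu_*$ maximize $\Psi_\mu(1)$ on it.

Iterate $F_*$ from a channel $\mu_*+\tau u$ with $\Lambda u>0$ and $\tau$ small. By (11), $z$ decays geometrically and $s$ changes by $O(\tau^2)$ in total. The iterates converge to a channel $\xi(s)$ with $s>0$ small. This is another non-isolated point of $\mathcal K$. Since $\Psi_{u_*}(1)>0$, it has a larger value of $\Psi(1)$, a contradiction.

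So $\psi$ has a zero of finite order $k\ge2$, and (12) gives (a). The compact set $\mathcal K$ is then discrete, hence finite. Iterating the second part of (11) and substituting in (10) gives (b). ∎

## Appendix D: Proof of Theorem 2

Let $\eta$ be the minimum of $1/(k-1)$ over $\mathcal K$. For large $T$, choose $\gamma_T$ so that $B(\mu_T)=b$. By continuity and monotonicity in the SNR, this is possible, and $\epsilon=\gamma_T-\gamma_{\rm BP}$ is positive and tends to zero. For $\gamma\le\gamma_T$,

$$P_T(\gamma)\ge P_T(\gamma_T)\ge p_0:=\tfrac14e^{-\gamma_{\rm BP}-1}b^{2d_v}.$$

Theorem 1 now gives the bound on the true BER.

**A long run of short steps.** Let $\mu_t$ be the iterates at $\gamma_T$. Put $\sigma_t=\|\mu_{t+1}-\mu_t\|$ for $1\le t\le T-t_0$. By Lemma 3(a), $\Psi_{\mu_t-F_*\mu_t}\ge c\epsilon-\sigma_t$. Lemma 3(b) then forces $\sigma_t\ge c\epsilon$. Also, $\sigma_t\ge\|F_*\mu_t-\mu_t\|-C\epsilon$. Together these give

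$$\sigma_t\ge c\big(\epsilon+\|F_*\mu_t-\mu_t\|\big).\tag{13}$$

By Lemmas 2 and 3(c), the sum of the $\sigma_t$ is bounded. By compactness and (13), only $O(1)$ iterates lie outside the balls of Lemma 4.

Inside the ball around a point $\mu_*$ of order $k$, consider the iterates at distance between $d$ and $2d$ from $\mu_*$. The path from the first to the last has length at most $Cd$, and each has $\sigma_t\ge cd^k$. So there are at most $Cd^{1-k}$ of them.

Put $d_*=C_1T^{-1/(k-1)}$ with $C_1$ large, and sum over dyadic $d\ge d_*$ and over $\mathcal K$. This accounts for at most $T/2$ iterates. Hence some $\mu_*$ has at least $cT$ iterates within distance $d_*$. Between the first and last of them, the path has length at most $Cd_*$, so it stays within $Cd_*$ of $\mu_*$. By (13), $cT\epsilon\le Cd_*$, which proves

$$\epsilon\le CT^{-1-\eta}.$$

Apply Lemma 4(b) to the second half of this stretch. We obtain integers $t_1$ and $N\ge cT$, with $t_1+3N\le T$, such that

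$$\sigma_t\le\sigma:=CT^{-1-\eta}\qquad(t_1\le t\le t_1+3N).$$

**Trading SNR for iterations.** Extend $\mu_t$ to real $t$ by linear interpolation. For $t_1\le t\le t_1+2N$, these are channels with $B\ge b$. The second derivative of $F_{\gamma_T}$ is bounded on bounded sets. Thus, for integers $1\le j\le N$,

$$\|F_{\gamma_T}\mu_t-\mu_{t+1+j/N}\|\le C\sigma^2+\frac{j\sigma}N\le CjT^{-2-\eta}.$$

Take $\delta=C_2jT^{-2-\eta}$ with $C_2$ large. Lemma 3(a) gives

$$\mu_{t+1+j/N}\sqsubseteq F_{\gamma_T+\delta}\,\mu_t.$$

Let $\mu'_t$ be the iterates at $\gamma_T+\delta$. Starting from $\mu_{t_1}\sqsubseteq\mu'_{t_1}$ and applying the last relation $N$ times yields $\mu_{t_1+N+j}\sqsubseteq\mu'_{t_1+N}$. By monotonicity, $\mu_{T+j}\sqsubseteq\mu'_T$. Using (6),

$$H_T\big(\gamma_T+C_2jT^{-2-\eta}\big)\le H_{T+j}(\gamma_T)\le2^{-j}.\tag{14}$$

This also holds trivially for $j=0$.

**The training loss.** If the constant $c$ in the theorem is small enough, (2) gives $\hat\gamma\ge\gamma_T+c/m$. Apply (14) with $j=\lfloor c'\min\{T,T^{2+\eta}/m\}\rfloor$ for a small constant $c'$, and substitute in (3). Since $w>1$, the last term of (3) is at most $2(d_vd_c)^Te^{-cm}$. This is at most $e^{-T}$ for $m\ge CT$. ∎

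## Appendix E: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We first discretize the weights, as in [1]. Under either check rule, an output is at most the largest input in magnitude and is $1$-Lipschitz in each input. Let $M_l$ be the largest $|\boldsymbol\lambda[\cdot]|$ in the neighborhood of bit $l$. By induction over the layers, the messages feeding output $l$ are at most $C^TM_l$ in magnitude. Likewise, changing every weight by at most $\tau$ changes that output by at most $\tau C^TM_l$. Moreover, $\mathbb EM_l\le C^T$.

Round the empirical minimizer to a grid of spacing $C^{-T}/m$, and call the rounded weights $U$. The CE loss is Lipschitz, so the expected training loss grows by at most $1/m$. There are $O(nT)$ weights, or $O(n)$ in the recurrent case, so $H(U)\le Cn\iota$. Cross-entropy is at least conditional entropy, and hence

$$\mathbb E\min_f\hat{\mathcal R}_{\rm CE}(f)+\frac1m\ge\frac1{mn}\sum_{i,l}H(\mathbf x_i[l]\mid\mathbf y_i,U).\tag{15}$$

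Let $I_i=I(U;\mathbf x_i,\mathbf y_i)$. The frames are independent, so $\sum_iI_i\le H(U)$. For each $i$,

$$\sum_lH(\mathbf x_i[l]\mid\mathbf y_i,U)\ge H(\mathbf x_i\mid\mathbf y_i)-I_i\ge n(\kappa-\mathrm{Cap}(\gamma))-I_i.$$

This proves (5).

For (4), fix $i$ and let $\mathbf y'_s=\sqrt s\,\mathbf x_i+\mathbf z'$, with independent standard Gaussian noise $\mathbf z'$. The chain rule and data processing give

$$I(\mathbf x_i;\mathbf y'_\delta\mid\mathbf y_i)-I(\mathbf x_i;\mathbf y'_\delta\mid\mathbf y_i,U)=I(U;\mathbf y'_\delta\mid\mathbf y_i)\le I_i.$$

The derivative of mutual information with respect to SNR is half the minimum mean square error [17]. So the left side, in nats, equals

$$\frac12\int_0^\delta\mathbb E\,\big\|\mathbb E[\mathbf x_i\mid\mathbf y_i,\mathbf y'_s,U]-\mathbb E[\mathbf x_i\mid\mathbf y_i,\mathbf y'_s]\big\|_2^2\,ds.$$

For some $s\le\delta$, the integrand is at most $2I_i/\delta$. Binary entropy satisfies $|h_2(p)-h_2(p')|\le2|p-p'|^{1/2}$, and $(\mathbf y_i,\mathbf y'_s)$ is equivalent to one observation at SNR $\gamma+s$. Since conditioning on $\mathbf y'_s$ can only reduce entropy,

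$$\frac1n\sum_lH(\mathbf x_i[l]\mid\mathbf y_i,U)\ge H_{\rm MAP}(\gamma+\delta)-C\left(\frac{I_i}{n\delta}\right)^{1/4}.$$

Average over $i$, apply Jensen's inequality, and substitute in (15). For $\delta\le m^3$, the term $1/m$ is absorbed into the error term of (4). For $\delta>m^3$, (4) is trivial, because $H_{\rm MAP}(\gamma+\delta)\le e^{-\delta/2}$. ∎

*Proof of Corollary 1.* The decoder $f_0$ of Remark 2 gives $\min_f\mathcal R_{\rm CE}(f)\le H_T(\gamma)+\zeta$, which proves part 1. Part 2 follows from Theorem 2, since the CE loss is at least the BER loss.

For part 3, note that $\iota/m\to0$. By (4), $\limsup\Delta(\gamma)\le H_\infty(\gamma)-H_\infty(\gamma+\delta)$ for almost every small $\delta$. The monotone function $H_\infty$ is continuous outside a countable set, so letting $\delta\to0$ proves the claim.

In the recurrent case we again have $\iota/m\to0$. The condition $m\ll T^{1+\eta}$ places $\gamma_{\rm BP}$ in the interval $[\gamma_T-c/m,\gamma_T]$ of Theorem 2. ∎
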